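# Efficient inference for tensor factor models of any order under unknown idiosyncratic dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barigozzi, He, Li and Trapani estimate the loadings of a Tucker factor model by one projection step, and prove that this estimator is asymptotically normal for tensors of order $K\le 2$. We sharpen its rate and prove asymptotic normality for every $K$, under a growth condition on the dimensions that no estimator can dispense with. The resulting variance is in general not optimal. We therefore construct a weighted estimator that attains the Gaussian efficiency bound and comes with feasible confidence regions. The idiosyncratic covariance may be unknown, non-separable, and sparse with unknown support, with both serial and cross-sectional correlation. For $T$ observations of $p$ series, efficiency requires $\log p=o(T)$ and $T=o(p)$, with no restriction on the shape of the tensor. We show that $\log p=o(T)$ cannot be weakened to $\log p=O(T)$.

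**Keywords:** Tensor factor model; Projection estimation; Generalized least squares; Convolution theorem.

**MSC 2020:** 62H25, 62F12.

## 1. Introduction

Trade flows, sorted portfolio returns and imaging data are recorded as time series of arrays. The Tucker factor model describes such a series $\mathcal X_t\in\mathbb R^{p_1\times\cdots\times p_K}$ as
$$\mathcal X_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad 1\le t\le T,\tag{1.1}$$
with loadings $A_j\in\mathbb R^{p_j\times r_j}$, latent factors $\mathcal F_t$, and weakly correlated noise $\mathcal E_t$. Write $p=\prod_jp_j$ and $p_{-j}=p/p_j$.

Barigozzi, He, Li and Trapani [5] estimate $A_k$ after projecting the data on principal component estimates of the other loadings. Their main result (Theorem 3.3 and Corollary 3.1) bounds the mean squared error by
$$\frac1{Tp_{-k}}+\frac1{p^2}+\sum_{j\ne k}\Big(\frac1{T^2p_{-j}^2}+\frac1{Tp_j^2}+\frac1{p_k^2p_j^4}\Big).\tag{1.2}$$
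When $K\ge3$, the terms $1/(Tp_j^2)$ cannot all be negligible relative to $1/(Tp_{-k})$. Their central limit theorem (Theorem 3.4) therefore stops at $K=2$. A costlier variant (Theorem 3.5) requires $p_{-k}=o(Tp_k^2)$, which fails for $K\ge4$ when $T$ and all dimensions are comparable. Where these limit laws apply, their variance is that of ordinary principal components.

### 1.1. Contributions of the paper

First, we remove the last two terms of (1.2) and prove asymptotic normality of the same estimator for every $K$. If no dimension dominates, a subset of the conditions used in [5] suffices. With independent factors and noise and a fourth-moment condition, the only restriction is
$$Tp_{-k}=o\Big(\min\big\{p^2,\ \min_{j\ne k}T^2p_{-j}^2\big\}\Big).\tag{1.3}$$
We prove that (1.3) is necessary for every estimator.

Second, we lower the asymptotic variance to its smallest possible value. One generalized least squares step, taken jointly in all modes with an estimated space–time covariance, attains the efficiency bound of the Gaussian model with known covariance. The limit law does not require Gaussian noise.

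Third, we determine how long the sample must be for this adaptation. It succeeds when $T/\log p\to\infty$ and $T=o(p)$. It is impossible when $T$ is any large fixed multiple of $\log p$.

### 1.2. Related literature

The projection estimator extends the matrix method of Yu et al. [22]. Other iterative procedures are studied by Han et al. [15], Chen and Lam [9] and Zhang et al. [23]. Barigozzi, Cho and Maeng [4] obtain asymptotic normality under heavy tails by truncating the data and projecting twice. Normality of some estimator at general order is thus known. Our first contribution is that one projection suffices, together with the exact growth condition. None of these procedures weights by the noise covariance.

For vector factor models, weighting was developed by Breitung and Tenhofen [8], Choi [10] and Bai and Liao [3], building on the theory of Bai [2]. Closest to our second contribution is He et al. [16]. They treat $K=2$ with a sparse separable covariance, do not weight over time, and compare variances in examples. For low-rank tensors with independent noise, optimal inference is studied by Agterberg and Zhang [1] and by Ma and Xia [18], who express the bound through the tangent space. We know of no earlier efficiency theorem for tensor loadings under unknown non-separable dependence.

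Our construction combines Le Cam's one-step method, the small training sample of Bickel [6], covariance thresholding [7, 13], and the Tucker tangent space of Koch and Lubich [17]. The proofs borrow Stein's exchangeable pairs [20] and the IMS localization formula [11]. They also use an information bound of the kind familiar in Gaussian matching problems [12].

STRUCTURE. Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. Section 5 proves the theorems, using the lemmas in Appendix A.

NOTATION. The order $K\ge2$ and the ranks are fixed and known. Limits are taken as $\min\{T,p_1,\dots,p_K\}\to\infty$. Time is mode $0$, with $p_0=T$, and $N=Tp$. Products over modes run over $j\ge1$ unless stated otherwise. Tensors are identified with their vectorizations. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute row sum. The relation $X\lesssim a$ means $X=O_P(a)$, and $c,C$ denote constants. We fix a mode $k$ and a row $i$, let $\iota$ be the $i$th coordinate vector of $\mathbb R^{p_k}$, and put
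$$p_*=\max\{p_j:0\le j\le K,\ j\ne k\}.$$
Condition (1.3) then reads $p_*^2=o(Np_k)$.

## 2. Methodology

### 2.1. Projection estimation

Normalize $A_j^\top A_j=p_jI$, absorbing the change into the factors. Put $U_j=A_j/\sqrt{p_j}$, $P_j=U_jU_j^\top$ and $\mathcal G_t=\mathcal F_t/\sqrt T$. Stacking (1.1) over time and unfolding along mode $j$ gives
$$\mathcal X=\sqrt N\,\mathcal G\times_{j=1}^KU_j+\mathcal E,\qquad X_j=\sqrt N\,U_jG_jB_j^\top+E_j,$$
where $B_j$ is the Kronecker product of $I_T$ and the $U_l$, $l\ne j$. Let $e=\operatorname{vec}\mathcal E$, $e_t=\operatorname{vec}\mathcal E_t$ and $\Omega=\operatorname{Cov}(e)$.

The initial estimator $\hat U_j$ consists of the $r_j$ leading eigenvectors of $X_jX_j^\top/N$. Form $\hat B_k$ from these. The projection estimator of [5] is $\tilde A_k=\sqrt{p_k}\,\tilde U_k$, where $\tilde U_k$ consists of the $r_k$ leading eigenvectors of $X_k\hat B_k\hat B_k^\top X_k^\top/N$.

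Only the column space of $A_k$ is identified. For any estimator $\bar A$, define the alignment matrix and the normalized error of row $i$ by
$$H=(A_k^\top A_k)^{-1}A_k^\top\bar A,\qquad d(\bar A)=\sqrt{Tp_{-k}}\,(\bar AH^{-1}-A_k)^\top\iota.$$
We call $\bar A$ consistent if $p_k^{-1}\|\bar AH^{-1}-A_k\|_F^2=o_P(1)$.

### 2.2. Weighted projection estimation

For a core $\mathcal C$ and matrices $U_j'$ with orthonormal columns, define
$$J(\mathcal C,U')\theta=\theta_0\times_{j=1}^KU_j'+\sum_{j=1}^K\mathcal C\times_j\theta_j\times_{l\ne j}U_l'.$$
Here $\theta_0$ has the size of $\mathcal C$, and $\theta_j\in\mathbb R^{p_j\times r_j}$ satisfies $U_j'^\top\theta_j=0$. Denote this parameter space by $\Theta(U')$; adjoints and inverses are taken on it. The summands are orthogonal, so
$$\|J\theta\|^2=\|\theta_0\|^2+\sum_j\|\theta_j\operatorname{mat}_j(\mathcal C)\|_F^2.\tag{2.1}$$

Set
$$\kappa=\frac{\log p}T+\frac1{\min_{j\ge1}p_j},\qquad n=\lceil T\kappa^{1/3}\rceil,\qquad\tau=\kappa^{1/4},$$
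and consider the time blocks $\mathsf I_1=(0,n]$, $\mathsf I_2=(2n,3n]$ and $\mathsf I=(4n,T]$. A subscript $\mathsf I$ denotes restriction to $\mathsf I$.

**Algorithm 1.**

1. Compute the initial estimators on $\mathsf I_1$, and use them for the projection step on $\mathsf I_2$. Call the results $\check U_j$, and put $\check P_j=\check U_j\check U_j^\top$.
2. For $t\in\mathsf I_2$, form the residuals $\check e_t=(I-\bigotimes_j\check P_j)\operatorname{vec}\mathcal X_t$. For every lag $h$, compute $n^{-1}\sum_{t,t+h\in\mathsf I_2}\check e_{t+h}\check e_t^\top$ and set to zero the entries of modulus at most $\tau$. Let $\hat\Omega$ be the block Toeplitz matrix on $\mathsf I$ with these blocks. If it is not positive definite, use the identity.
3. Put $\check{\mathcal G}=N^{-1/2}\mathcal X_{\mathsf I}\times_j\check U_j^\top$ and $\hat J=J(\check{\mathcal G},\check U)$, and compute
$$\hat\theta=N^{-1/2}(\hat J^\top\hat\Omega^{-1}\hat J)^{-1}\hat J^\top\hat\Omega^{-1}\mathcal X_{\mathsf I}.$$
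4. Return $\hat A_k^{\rm w}=\sqrt{p_k}(\check U_k+\hat\theta_k)$. Return also the symmetric matrix $\hat V$ defined by $z^\top\hat Vz=\gamma_z^\top(\hat J^\top\hat\Omega^{-1}\hat J)^{-1}\gamma_z$, where $\gamma_z\in\Theta(\check U)$ represents the functional $\theta\mapsto\iota^\top\theta_kz$.

All modes are updated together because a non-separable covariance can couple them.

## 3. Theoretical results

### 3.1. Assumptions

**Assumption 1.** The entries of each $A_j$ are bounded by $c$, and $G_jG_j^\top=T^{-1}\sum_tF_{j,t}F_{j,t}^\top\to_P\Sigma_j\succ0$, where $F_{j,t}=\operatorname{mat}_j(\mathcal F_t)$.

**Assumption 2.**
(i) $\mathbb Ee=0$ and $\|\Omega\|_\infty\le c$.
(ii) For $j\ge1$, every entry of $E_jE_j^\top$ has variance at most $cN/p_j$.
(iii) For all nonrandom unit vectors $v_j$, $\mathbb E\|\sum_t\mathcal G_t\langle\mathcal E_t,v_1\circ\cdots\circ v_K\rangle\|^2\le c$.

These conditions are among those used in [5]. Assumption 1 follows from their Assumptions 1 and 2. The bound in 2(i) is their display (3.1), which they treat as part of their Assumption 3. Parts (ii) and (iii) follow from their Assumptions 3(iii) and 4(i). The next assumption is needed only when one dimension dominates.

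**Assumption 3.** The factors are independent of the noise, $\mathbb E\|\mathcal F_t\|^4\le c$, and $\operatorname{Var}(e^\top Qe)\le c\|Q\|_F^2$ for every nonrandom $Q$.

Given 2(i), the variance bound holds when the fourth cumulants are uniformly absolutely summable. It also holds when $e$ is a bounded linear image of independent centered variables with bounded fourth moments. Assumptions 2(i) and 3 imply the rest of Assumption 2.

For the weighted estimator we use the following.

**Assumption 4.**

(i) The factors are nonrandom and $T^{-1}\sum_t\|\mathcal F_t\|^4\le c$. The averages of $F_{j,t}F_{j,t}^\top$ over $\mathsf I_1$ and over $\mathsf I_2$ converge to $\Sigma_j$.

(ii) $e_t=\sum_{h\ge0}\Phi_h\epsilon_{t-h}$ with $\|\Phi_h\|\le c\exp(-h/c)$, and $\Omega\succeq I/c$. The entries of all the $\epsilon_t$ are independent, with mean zero, variance one and sub-Gaussian norm at most $c$.

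(iii) With $\Gamma(h)=\mathbb E e_{t+h}e_t^\top$, there is a fixed bounded function $\omega$ with $\omega(0+)=0$ such that
$$\max_a\sum_{h\in\mathbb Z}\sum_{a'}\min\{|\Gamma_{aa'}(h)|,u\}\le\omega(u)\quad\text{for all }u>0.$$

Part (i) holds for almost every path of a stationary ergodic process with four moments. Such factors are therefore covered by conditioning, if they are independent of the noise. Part (iii) is a uniform version of 2(i), and follows from $\max_a\sum_{h,a'}|\Gamma_{aa'}(h)|^q\le c$ for any $0<q<1$. Assumption 4 implies Assumption 2.

### 3.2. Asymptotic properties of the projection estimator

If the factors and the other loadings were known, the normalized least squares error of row $i$ would, to first order, be
$$\xi=\Sigma_k^{-1}G_kB_k^\top E_k^\top\iota=\Sigma_k^{-1}\frac1{\sqrt{Tp_{-k}}}\sum_tF_{k,t}\Big(\bigotimes_{j\ne k}A_j\Big)^{\!\top}\operatorname{mat}_k(\mathcal E_t)^\top\iota.$$

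**Theorem 3.1.** *Let Assumptions 1 and 2 hold and put $b=p_*/\sqrt N$. Then the alignment matrix of $\tilde A_k$ satisfies $H^\top H\to_PI$, and*
$$\frac1{p_k}\|\tilde A_k-A_kH\|_F^2=O_P\Big(\frac{1+b^2}{Tp_{-k}}\Big),\qquad d(\tilde A_k)=\xi+o_P(1)+O_P(b).$$
*If Assumption 3 also holds, the same is true with $b=p_*/\sqrt{Np_k}$. The rate is then*
$$\frac1{Tp_{-k}}+\frac1{p^2}+\sum_{j\ne k}\frac1{T^2p_{-j}^2}.\tag{3.1}$$

Slutsky's theorem gives the following consequence.

**Corollary 3.1.** *Suppose $\Sigma_k\xi\to_D\mathcal N(0,V_{ki})$, which is Assumption 5(i) of [5]. Then, for every $K\ge2$,*
$$d(\tilde A_k)\to_D\mathcal N(0,\Sigma_k^{-1}V_{ki}\Sigma_k^{-1})$$
*under Assumptions 1 and 2 if $p_*^2=o(N)$, and under Assumptions 1–3 if (1.3) holds.*

For example, let $T\asymp p_1\asymp\cdots\asymp p_K\asymp\bar p$ with $K\ge3$. Then (1.2) is of order $\bar p^{-3}$ and yields no limit law. Assumptions 1 and 2 give the rate $\bar p^{-K}$, and Corollary 3.1 applies.

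Neither the bias terms of (3.1), which are of order $(p_*/N)^2$, nor condition (1.3) can be removed.

**Theorem 3.2.** *Let all $r_j=1$ and fix a sequence of dimensions. Let $\mathfrak M$ be the class of sequences of models that satisfy Assumptions 1–3 and $\xi\to_D\mathcal N(0,1)$.*

*(i) For every estimator $\bar A$ there is a sequence in $\mathfrak M$ along which the angle between the spans of $\bar A$ and $A_k$ is at least $p_*/N$ with probability at least $1/2-o(1)$.*

*(ii) If some estimator is consistent and satisfies $d(\bar A)\to_D\mathcal N(0,1)$ along every sequence in $\mathfrak M$, then (1.3) holds.*

### 3.3. Asymptotic properties of the weighted estimator

Let $J=J(\mathcal G,U)$, let $\mathbb T$ be its range, and let $\Pi$ be the orthogonal projector on $\mathbb T$. For $z\in\mathbb R^{r_k}$ we have $z^\top\xi=w_0^\top e$, where $w_0$ has mode-$k$ unfolding $\iota z^\top\Sigma_k^{-1}G_kB_k^\top$. Adding a vector orthogonal to $\mathbb T$ does not change the first-order response of this statistic to the parameters. The best such modification is
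$$w=\arg\min\{u^\top\Omega u:\ \Pi u=\Pi w_0\},\tag{3.2}$$
and it satisfies $\Omega w\in\mathbb T$. Both $w_0$ and $w$ are linear in $z$. Define symmetric matrices by
$$z^\top V_{\rm pe}z=w_0^\top\Omega w_0,\qquad z^\top V_{\rm eff}z=w^\top\Omega w.$$
Thus $V_{\rm pe}=\operatorname{Var}(\xi)$ is the asymptotic variance of the projection estimator, and $V_{\rm eff}\preceq V_{\rm pe}$ always.

**Theorem 3.3.** *Let Assumptions 1 and 4 hold, with*
$$\log p=o(T),\qquad T=o(p).\tag{3.3}$$
*Then $\hat A_k^{\rm w}$ is consistent, and $z^\top d(\hat A_k^{\rm w})=w^\top e+o_P(1)$ for every $z$. Moreover,*
$$V_{\rm eff}^{-1/2}d(\hat A_k^{\rm w})\to_D\mathcal N(0,I_{r_k}),$$
$$Tp_{-k}\;\iota^\top(\hat A_k^{\rm w}-A_kH)\hat V^{-1}(\hat A_k^{\rm w}-A_kH)^\top\iota\to_D\chi^2_{r_k}.$$

To see the gain, let all $r_j=1$ and $\Sigma_k=1$. Suppose the noise in slice $i$ of mode $k$ is uncorrelated with the remaining noise. Lemma A.5 then gives
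$$V_{\rm pe}=w_0^\top\Omega w_0,\qquad V_{\rm eff}=(w_0^\top\Omega^{-1}w_0)^{-1}+o(1).\tag{3.4}$$
These are an arithmetic and a harmonic mean of the spectrum of $\Omega$, and their ratio can be any large constant.

We next show that $V_{\rm eff}$ is optimal, even if $\Omega$ is known. Fix $z\ne0$ and let $\theta$ solve $J\theta=\Omega w$. Let $\mathbb P_s$ be the model with core $\mathcal G+sN^{-1/2}\theta_0$, loadings $\sqrt{p_j}(U_j+sN^{-1/2}\theta_j)$ and unchanged noise. Write $d_s$ for the error relative to these loadings.

**Theorem 3.4.** *Under the conditions of Theorem 3.3, let the noise be Gaussian and $z^\top V_{\rm eff}z\to v$. Let $\bar A$ be consistent with $d_0(\bar A)=O_P(1)$ under $\mathbb P_0$. Suppose that $z^\top d_s(\bar A)$ has the same limit law $\mathcal L$ under $\mathbb P_s$ for all $s\in\mathbb R$. Then $\mathcal L$ is the convolution of $\mathcal N(0,v)$ with a probability measure. The estimator $\hat A_k^{\rm w}$ meets these requirements with $\mathcal L=\mathcal N(0,v)$.*

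Finally, the first condition in (3.3) is sharp.

**Theorem 3.5.** *There is an absolute constant $\ell_0$ with the following property. Let all $r_j=1$, let $p_1=\cdots=p_K$ be even, and let $T=\lceil\ell\log p\rceil$ for any fixed $\ell\ge\ell_0$. No estimator is consistent and satisfies $V_{\rm eff}^{-1/2}d(\bar A)\to_D\mathcal N(0,1)$ along every sequence of Gaussian models obeying Assumptions 1 and 4. This remains true if the noise is serially independent and each series is correlated with at most one other.*

## 4. Concluding remarks

The order of the tensor is no obstacle to inference with one projection. The obstacle is a single very long mode, and (1.3) locates it exactly. Under uniformly summable dependence, one weighted step gives efficient inference once the sample is longer than $\log p$ by a diverging factor.

We have not shown that $T=o(p)$ is necessary in Theorem 3.3. For non-Gaussian noise, $V_{\rm eff}$ is the generalized least squares variance, and methods that exploit the noise density may improve on it. The tuning of Algorithm 1 was chosen for the proofs, and its finite-sample calibration is not studied here.

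## 5. Technical details

We work on events of probability tending to one without further mention. Put $x=(I-P_k)\iota$. By Assumption 1, $\|x\|_1\le C$ and $\|x-\iota\|\le Cp_k^{-1/2}$.

### Proof of Theorem 3.1

The projected data are
$$N^{-1/2}X_k\hat B_k=U_k\hat G+N^{-1/2}W,\qquad\hat G=G_kB_k^\top\hat B_k,\quad W=E_k\hat B_k.$$
By Lemma A.1, $\hat G\hat G^\top\to_P\Sigma_k$. Put $L_j=E_jB_jG_j^\top$. For a matrix $M$ with $p_k$ rows, let $|M|$ denote either $\|x^\top M\|$ or $p_k^{-1/2}\|M\|_F$. The second-moment bounds below hold uniformly when $x$ is replaced by a coordinate vector, so they cover both choices. We show that
$$|W\hat G^\top-L_k|+N^{-1/2}|WW^\top U_k|=o_P(1)+O_P(b).\tag{5.1}$$

*Step 1: expansion.* Lemma A.1 writes $\hat U_j=U_j^\flat+Z_j$. Expand $W=\sum_SW_S$ over $S\subseteq\{1,\dots,K\}\setminus\{k\}$, where $W_S$ uses $Z_j$ for $j\in S$ and $U_j^\flat$ otherwise. Put
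$$\rho_S=\prod_{j\in S}\frac{p_j}{\sqrt N},\qquad\rho=\max_{j\ge1,\,j\ne k}\frac{p_j}{\sqrt N}.$$
If $|S|\ge2$, then $\rho_S\le p_{-k}/N=1/(Tp_k)$. Since $Tp_kp_j\le N$, we also have
$$\frac{T\rho_S}{\sqrt N}\le\frac1{p_k}\quad(S\ne\emptyset),\qquad\frac{Tp_k(1+\rho)^2}N\to0.\tag{5.2}$$

To bound $W_S$, first contract the modes outside $S\cup\{0,k\}$ with nonrandom flat vectors, as defined in Appendix A. Contract mode $k$ with $x$ or with a column of $U_k$. The resulting $T\prod_{j\in S}p_j$ entries have bounded second moments by Assumption 2(i). If time is also contracted with a time fiber of $\mathcal G$, the remaining $\prod_{j\in S}p_j$ entries have bounded second moments by Assumption 2(iii).

Principle (A.1) transfers these bounds to the columns of $U_j^\flat$. Now contract the modes in $S$, using $\|Z_j\|\lesssim\sqrt{p_j/N}$. The time fibers of $\hat G$ are bounded linear combinations of those of $\mathcal G$. Hence
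$$|W_S|+\|U_k^\top W_S\|\lesssim\sqrt T\rho_S,\qquad|W_S\hat G^\top|\lesssim\rho_S.\tag{5.3}$$

By the same argument, replacing $U_j^\flat$ by $U_jC_j$ changes $W_\emptyset\hat G^\top$ by $O_P(1/p_j)$. As $C_j\hat U_j^\top U_j\to_PI$, we obtain $|W_\emptyset\hat G^\top-L_k|=o_P(1)$ and $|L_k|\lesssim1$. The terms $W_S\hat G^\top$ with $|S|\ge2$ are $o_P(1)$. By (5.2) and (5.3), if $(S,S')\ne(\emptyset,\emptyset)$, then
$$N^{-1/2}|W_SW_{S'}^\top U_k|\lesssim(1+\rho)/p_k=o(1)+O(b)$$
for either value of $b$. There remain
$$|W_{\{j\}}\hat G^\top|\qquad\text{and}\qquad N^{-1/2}|W_\emptyset W_\emptyset^\top U_k|.\tag{5.4}$$
By (5.3) these are $O_P(p_j/\sqrt N)$ and $O_P(T/\sqrt N)$. This proves (5.1) with $b=p_*/\sqrt N$.

*Step 2: refinement under Assumption 3.* Lemma A.3 with $j=0$ and (A.1) bound the second term in (5.4) by $N^{-1/2}(\sqrt T+T/\sqrt{p_k})$.

In the first term, insert $Z_j=N^{-1/2}L_jC_j'+Z_j'$ from Lemma A.1. The columns of $L_j$ are bounded linear combinations of vectors $E_ja'$ as in Lemma A.3. That lemma and (A.1) handle the part containing $L_j$, and the argument of Step 1 handles $Z_j'$. Thus
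$$|W_{\{j\}}\hat G^\top|\lesssim\frac{\sqrt{p_j}+p_j/\sqrt{p_k}}{\sqrt N}+\sqrt{p_j}\Big(\frac1{\sqrt N}+\frac{p_j}N\Big).$$
Since $p_j/N\le1/p_k$, we have $p_j^{3/2}/N\le p_j/\sqrt{Np_k}$. This proves (5.1) with $b=p_*/\sqrt{Np_k}$.

*Step 3: conclusion.* By (5.2) and (5.3), $\|W\|_F^2=o_P(N)$. Lemma A.2 and (5.1) give $\|\Delta\|_F\lesssim\sqrt{p_k/N}(1+b)$ for $\Delta=\tilde U_k-U_kH$, which is the stated rate. Moreover,
$$d(\tilde A_k)^\top=x^\top\big\{W\hat G^\top H+N^{-1/2}WW^\top U_kH+N^{-1/2}WW^\top\Delta\big\}\Lambda^{-1}H^{-1}.$$
The last term in braces contributes $O_P\{Tp_k(1+\rho)^2(1+b)/N\}=o_P(1+b)$. Finally, $H\Lambda^{-1}H^{-1}\to_P\Sigma_k^{-1}$, and $(x-\iota)^\top L_k=o_P(1)$ by Assumption 2(iii). The expansion follows from (5.1). ∎

### Proof of Theorem 3.2

We construct one distribution that is a mixture of admissible models in two ways. Let $j\ne k$ satisfy $p_j=p_*$, where $j=0$ is allowed, and put $\nu=N/p_j$. Choose $a\in\mathbb R^{p_k}$ with bounded entries, $a_i=0$, $a\perp\mathbf 1$ and $\|a\|^2=p_k$. Set
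$$A^\pm=\sqrt{1-\nu^{-2}}\,a\pm\nu^{-1}\mathbf 1.$$
Take the Kronecker product of $A^\pm$ with vectors of ones in the modes $\{0,\dots,K\}\setminus\{j,k\}$. It has the form $\mu\pm\delta\in\mathbb R^\nu$, with $\|\mu\|_\infty\le C$ and $\|\delta\|_\infty=1/\nu$.

Let $\tan\alpha=\nu^{-1/2}$. For $l\le p_j$, take independent uniform angles $\psi_l$, uniform signs $s_l$ and vectors $g_l\sim\mathcal N(0,I_\nu)$. Define row $l$ of $X_j$ as
$$y_l=\sqrt2\Big(\frac{\cos\psi_l}{\cos\alpha}\,\mu+s_l\frac{\sin\psi_l}{\sin\alpha}\,\delta\Big)+g_l.$$
For either sign, $\phi_l^\pm=\psi_l\mp s_l\alpha$ is uniform and independent of $s_l$. The addition formulas give
$$y_l=\sqrt2\cos\phi_l^\pm\,(\mu\pm\delta)+\big\{\sqrt2\,s_l\sin\phi_l^\pm\,v^\pm+g_l\big\},\qquad v^\pm=\sqrt\nu\,\delta\mp\mu/\sqrt\nu.$$

Given $\phi^\pm$, this is a rank-one model with $A_k=A^\pm$ and mode-$j$ vector $(\sqrt2\cos\phi_l^\pm)_l$. The noise, in braces, is centered and linear in the independent variables $s_l,g_l$. Since $\|v^\pm\|_\infty\le C/\sqrt\nu$, Assumptions 2 and 3 hold.

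With probability tending to one, $|p_j^{-1}\sum_l2\cos^2\phi_l^\pm-1|\le p_j^{-1/4}$. Call such angles good. For good angles Assumption 1 holds with all $\Sigma_l=1$, after moving a scalar $1+o(1)$ into the factors. The $s_l$ contribute variance $O(1/p_k)$ to $\xi$, so $\xi\to_D\mathcal N(0,1)$. Every sequence of good angles thus gives a member of $\mathfrak M$.

The angle between $A^+$ and $A^-$ is at least $2/\nu$. Hence, for one of the signs, $\bar A$ is at angle at least $1/\nu$ from $A^\pm$ with probability at least $1/2$. Averaging over $\phi^\pm$ proves (i).

For (ii), convergence along every sequence of good angles is uniform over them, so it passes to the mixture. Under the single law above, both errors $d^\pm$ therefore tend to $\mathcal N(0,1)$. Consistency gives $H^+/H^-\to_P1$. With $\beta=\sqrt{Tp_{-k}}/\nu=p_*/\sqrt{Np_k}$,
$$d^\pm\pm\beta=\sqrt{Tp_{-k}}\,\bar A_i/H^\pm.$$
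So $\mathbb P(d^+>-\beta)-\mathbb P(d^->\beta)\to0$, which forces $\beta\to0$. ∎

### Proof of Theorem 3.3

By (3.3), $\kappa\to0$, $n/T\to0$, $n/\log p\to\infty$ and $n\ge T^{2/3}$. Also $p_j/p\le\kappa$ for $j\ge1$, and $q:=\max_{0\le j\le K}p_j=o(p)$. Call a quantity predetermined if it depends only on the innovations up to time $3n$. The outputs of Steps 1 and 2 of the algorithm are predetermined. By Lemma A.4(i),
$$\|Me_{\mathsf I}\|\lesssim\|M\|_F\quad\text{for predetermined }M.\tag{5.5}$$

*Step 1: linearization.* Put
$$O_j=(\check U_j^\top U_j)^{-1},\quad D_j=U_jO_j-\check U_j,\quad\bar{\mathcal G}=\mathcal G_{\mathsf I}\times_jO_j^{-1},\quad\bar J=J(\bar{\mathcal G},\check U).$$
Then $\check U_j^\top D_j=0$, and Lemma A.4(ii) gives $\|D_j\|\lesssim\sqrt{p_j/(np)}$. With $\theta^\circ=(\bar{\mathcal G},D_1,\dots,D_K)$,
$$\mathcal G_{\mathsf I}\times_jU_j=\bar{\mathcal G}\times_j(\check U_j+D_j)=\bar J\theta^\circ+R.$$
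Each term of $R$ contains $D_j$ and $D_l$ for two distinct modes. As $p_jp_l\le p$, we get $\sqrt N\|R\|\lesssim\sqrt T/n\to0$.

Let $\Xi=\mathcal E_{\mathsf I}\times_j\check U_j^\top$. Then $\|\Xi\|\lesssim\sqrt T$ by (5.5), and
$$(\hat J-\bar J)\theta=N^{-1/2}\sum_j\Xi\times_j\theta_j\times_{l\ne j}\check U_l.\tag{5.6}$$
Hence $\|\hat J-\bar J\|\lesssim p^{-1/2}$ and $\sqrt N\|(\hat J-\bar J)\theta^\circ\|\lesssim\sqrt{\kappa T/n}\to0$. By (2.1) and (A.3), the singular values of $\bar J$ and $\hat J$ stay bounded away from zero and infinity. So do those of $\hat\Omega$, by Lemma A.4(iii). With $y=\hat\Omega^{-1}e_{\mathsf I}$, it follows that, in norm,
$$\sqrt N(\hat\theta-\theta^\circ)=(\hat J^\top\hat\Omega^{-1}\hat J)^{-1}\hat J^\top y+o_P(1).\tag{5.7}$$

*Step 2: removing the estimated factors.* Let $\gamma\in\Theta(\check U)$ represent the functional $\theta\mapsto x^\top\theta_kO_k^{-1}z$. Put $\bar\eta=(\bar J^\top\hat\Omega^{-1}\bar J)^{-1}\gamma$, and define $\hat\eta$ likewise with $\hat J$. Then $\bar\eta$ is bounded and predetermined, and $\|\hat\eta-\bar\eta\|\lesssim p^{-1/2}$. By (5.5),
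$$\|\bar J^\top y\|\lesssim\sqrt q,\qquad\|y\times_{l\ne j}\check U_l^\top\|\lesssim\sqrt{Tp_j},\qquad\|y\times_j\bar\eta_j^\top\times_{l\ne j}\check U_l^\top\|\lesssim\sqrt T.$$
Together with (5.6), these give
$$\|\hat J^\top y\|\lesssim\sqrt q\,(1+\sqrt{T/p}),\qquad|\bar\eta^\top(\hat J-\bar J)^\top y|\lesssim\sqrt{T/p}.$$
Put $\bar w=\hat\Omega^{-1}\bar J\bar\eta$. From (5.7) we obtain $\|\hat\theta-\theta^\circ\|=o_P(1)$ and
$$\sqrt N\,x^\top(\hat\theta_k-D_k)O_k^{-1}z=\hat\eta^\top\hat J^\top y+o_P(1)=\bar w^\top e_{\mathsf I}+O_P(\sqrt{q/p})+o_P(1).\tag{5.8}$$

*Step 3: convergence of the weights.* Let $J_{\mathsf I}=J(\mathcal G_{\mathsf I},U)$. Its range $\mathbb T_{\mathsf I}$ is the restriction of $\mathbb T$ to $\mathsf I$. Map $\theta\in\Theta(U)$ to $\theta'\in\Theta(\check U)$ by
$$\theta_0'=\theta_0\times_jO_j^{-1},\qquad\theta_j'=(I-\check P_j)\theta_jO_j.$$
This map and its inverse are bounded. Since $\check U_jO_j^{-1}=\check P_jU_j$, we have, uniformly over $\|\theta\|\le1$,
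$$\bar J\theta'=J_{\mathsf I}\theta+o_P(1),\qquad\langle\bar w,\bar J\theta'\rangle=\langle\gamma,\theta'\rangle=\iota^\top\theta_kz+o_P(1).$$
Also $\hat\Omega\bar w=\bar J\bar\eta$. Therefore $u=\bar w$ satisfies
$$\sup_{\|\theta\|\le1}|\langle u,J_{\mathsf I}\theta\rangle-\iota^\top\theta_kz|=o_P(1),\qquad\operatorname{dist}(\Omega_{\mathsf I}u,\mathbb T_{\mathsf I})=o_P(1).$$
The vector $u=w_{\mathsf I}$ satisfies the same relations, by (3.2) and Lemma A.5(i) and (iii). Lemma A.5(ii), applied on $\mathsf I$, gives $\|\bar w-w_{\mathsf I}\|=o_P(1)$. By (5.5) and Lemma A.5(iii), $\bar w^\top e_{\mathsf I}=w^\top e+o_P(1)$.

*Step 4: limit laws.* We have $\hat A_k^{\rm w}=\sqrt{p_k}(U_kO_k+\hat\theta_k-D_k)$. Thus $H=O_k+o_P(1)$, the estimator is consistent, and $d^\top=\sqrt N\,x^\top(\hat\theta_k-D_k)H^{-1}$. Now (5.8) gives $z^\top d=w^\top e+o_P(1)$.

The variable $w^\top e$ is linear in independent innovations. Its coefficients are bounded by $C\max_t\|w_t\|$, which tends to zero by Lemma A.5(iii). Its variance is of order $\|z\|^2$ by Lemma A.5(i). Lyapunov's theorem and the Cramér–Wold device, applied along subsequences on which $V_{\rm eff}$ converges, give the normal limit.

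Finally, $\gamma=\gamma_{O_k^{-1}z}+o_P(1)$, so
$$z^\top O_k^{-\top}\hat VO_k^{-1}z=\bar w^\top\hat\Omega\bar w+o_P(1)=z^\top V_{\rm eff}z+o_P(1).$$
Hence $\hat V=H^\top V_{\rm eff}H+o_P(1)$, and the quadratic statistic equals $d^\top V_{\rm eff}^{-1}d+o_P(1)$. ∎

### Proof of Theorem 3.4

We use the convolution theorem ([14]; [21, Theorem 3.11.2]) in the following form. Suppose $\log(d\mathbb P_s/d\mathbb P_0)=sZ-s^2v/2+o_P(1)$ with $Z\to_D\mathcal N(0,v)$ under $\mathbb P_0$. If $S$ is a statistic and $S-sv$ has the same limit law under every $\mathbb P_s$, then that law has $\mathcal N(0,v)$ as a convolution factor.

Since $\theta$ is bounded, the means of $\mathcal X$ under $\mathbb P_s$ and $\mathbb P_0$ differ by $s\Omega w+O(N^{-1/2})$ in norm. The likelihood expansion thus holds with $Z=w^\top e$, and the laws are mutually contiguous.

Choose the basis of the estimated space so that $\bar A=\sqrt{p_k}(U_k+\Delta)$ with $U_k^\top\Delta=0$. Consistency gives $\Delta=o_P(1)$. The alignment matrix under $\mathbb P_s$ is
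$$H_s=(I+s^2\theta_k^\top\theta_k/N)^{-1}(I+s\theta_k^\top\Delta/\sqrt N)=I+O_P(N^{-1/2}).$$
As $\iota^\top U_k\to0$,
$$d_s^\top=d_0^\top H_s^{-1}+\sqrt N\,\iota^\top U_k(H_s^{-1}-I)-s\,\iota^\top\theta_k=d_0^\top-s\,\iota^\top\theta_k+o_P(1).\tag{5.9}$$
By Lemma A.5(i) and (3.2), $\iota^\top\theta_kz=\langle w_0,\Omega w\rangle+o(1)=v+o(1)$. The convolution theorem now applies to $S=z^\top d_0$.

For $\hat A_k^{\rm w}$, Theorem 3.3 gives $S=w^\top(\mathcal X-\mathbb E_0\mathcal X)+o_P(1)$ under $\mathbb P_0$, and hence under $\mathbb P_s$. So $S-sv\to_D\mathcal N(0,v)$ under every $\mathbb P_s$. ∎

### Proof of Theorem 3.5

*Step 1: the models.* Let all loadings and factors equal one, take $z=1$, and put $\varrho^2=1/(100\ell)$. Then $w_0$ is the constant unit vector on slice $i$ of mode $k$. This slice contains $2m=p_{-k}$ noise series $y_a\in\mathbb R^T$.

Split these series into two groups of size $m$. Match the groups by a uniformly random pairing $\pi$, and give each pair an independent uniform sign $\sigma_a=\sigma_{\pi(a)}$. Define $(My)_a=\sigma_ay_{\pi(a)}$ on the slice and $M=0$ elsewhere. Given $M$, let $e\sim\mathcal N(0,I+\varrho M)$. On the slice, $\Omega^{-1}=(I-\varrho M)/(1-\varrho^2)$.

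For fixed $s$, replace $U_k$ by $U_k+sN^{-1/2}x$ and renormalize. This shifts the mean by $sw_0+o(1)$ in norm. All these models satisfy Assumptions 1 and 4. With probability tending to one, the average of the signs has modulus at most $m^{-1/4}$, and then (3.4) gives $V_{\rm eff}\to1-\varrho^2$.

Suppose an estimator as in the statement exists. Let $\mathbb Q_s$ be the mixture over $M$ with mean shifted by exactly $sw_0$; the correction $o(1)$ is negligible in total variation. Use (5.9) with $\theta_k=x$, and pass to mixtures as in the proof of Theorem 3.2. This gives
$$d_0\to_D\mathcal N(s,1-\varrho^2)\quad\text{under }\mathbb Q_s.\tag{5.10}$$

*Step 2: loss of information.* The location family $\mathbb Q_s$ has score $\mathbb E(w_0^\top\Omega^{-1}e\mid e)$. Its Fisher information is therefore
$$\mathcal I=\frac1{1-\varrho^2}-\frac{\varrho^2}{(1-\varrho^2)^2}\,\mathbb E\operatorname{Var}(w_0^\top Me\mid e).$$

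Put $\zeta_a=(My)_a-\mathbb E\{(My)_a\mid e\}$. Reversing $y_a$ together with the sign of its pair preserves the joint law. It reverses $\zeta_a$ and fixes every other $\zeta_{a'}$, so these vectors are uncorrelated. By symmetry among the series and invariance under rotations of time, they have a common covariance proportional to $I_T$. Let $(\pi',\sigma')$ be a conditionally independent copy of $(\pi,\sigma)$ given $e$, and let series $1$ be in the first group. Then
$$\mathbb E\operatorname{Var}(w_0^\top Me\mid e)=\frac{\mathbb E\|\zeta_1\|^2}T=1-\frac1T\,\mathbb E\langle\sigma_1y_{\pi(1)},\sigma_1'y_{\pi'(1)}\rangle.\tag{5.11}$$

The series of the second group are independent standard Gaussian vectors. The largest absolute inner product between two distinct ones has expectation at most $C(\sqrt{T\log m}+\log m)$. For $\ell_0$ large this is at most $T/4$, which bounds the contribution of $\{\pi(1)\ne\pi'(1)\}$ to the last expectation. By Cauchy–Schwarz, the complementary event contributes at most $T\sqrt{3\beta}$, where $\beta=\mathbb P\{\pi(1)=\pi'(1)\}$.

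Comparison with $\mathcal N(0,I)$ and data processing bound the mutual information of $\pi$ and $\pi'$ by
$$-\tfrac12mT\log(1-\varrho^2)\le mT\varrho^2.$$
For independent uniform pairings, the number $f$ of common pairs satisfies $\mathbb E\,m^f=\sum_{l\le m}(m-1)^l/l!\le\exp(m)$. Apply the entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp(g)$ with $g=f\log m$. It gives
$$m\beta\log m\le mT\varrho^2+m.$$
Since $m\ge\sqrt p/2$, we get $\beta\le1/50+o(1)$, and eventually $\sqrt{3\beta}\le1/4$. Thus (5.11) is at least $1/2$, and $\mathcal I\le(1-\varrho^2)^{-1}-\varrho^2/2$.

*Step 3: contradiction.* Integrating the derivative of the root density gives $\int(\sqrt{d\mathbb Q_s}-\sqrt{d\mathbb Q_0})^2\le s^2\mathcal I/4$. Hellinger distance does not increase under a statistic and is lower semicontinuous under weak convergence. So (5.10) implies
$$2\Big[1-\exp\Big\{-\frac{s^2}{8(1-\varrho^2)}\Big\}\Big]\le\frac{s^2}4\Big\{\frac1{1-\varrho^2}-\frac{\varrho^2}2\Big\}.$$
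This is false for small $s\ne0$. ∎

## Appendix A. Technical lemmas

Call a nonrandom $v\in\mathbb R^{p_j}$ *flat* if $\|v\|_\infty\le p_j^{-1/2}$. Call a random vector *tame* if it equals $\sum_m\alpha_m\gamma_mv_m$, where the $v_m$ are flat, the $\alpha_m\ge0$ are nonrandom with $\sum_m\alpha_m\le1$, and $\sup_m|\gamma_m|\lesssim1$. For a random multilinear map $\varphi$,
$$\mathbb E\|\varphi\|\le a\text{ at all flat arguments}\quad\Longrightarrow\quad\|\varphi\|\lesssim a\text{ at tame arguments}.\tag{A.1}$$
To see this, expand the arguments and take out the suprema of the coefficients. The remaining weighted sum of norms has expectation at most $a$. No independence is needed.

**Lemma A.1.** *Under Assumptions 1 and 2, $\hat U_j=U_j^\flat+Z_j$ with $\|Z_j\|\lesssim\sqrt{p_j/N}$. There is a matrix $C_j$ with $C_jC_j^\top\to_PI$ such that $U_j^\flat$ and $p_j(U_j^\flat-U_jC_j)$ have tame columns. If Assumption 3 also holds, then*
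$$Z_j=N^{-1/2}L_jC_j'+Z_j',\qquad\|C_j'\|\lesssim1,\qquad\|Z_j'\|\lesssim N^{-1/2}+p_j/N,$$
*where $L_j=E_jB_jG_j^\top$.*

*Proof.* Put $\Psi=\mathbb E(E_jE_j^\top)/N$ and $R=E_jE_j^\top/N-\Psi$. Then
$$X_jX_j^\top/N=U_jG_jG_j^\top U_j^\top+N^{-1/2}(L_jU_j^\top+U_jL_j^\top)+\Psi+R.$$
Assumption 2 gives $\|\Psi\|\le\|\Psi\|_\infty\le c/p_j$, $\|L_j\|_F\lesssim\sqrt{p_j}$ and $\|R\|_F\lesssim\sqrt{p_j/N}$. By Weyl's inequality, the diagonal matrix $\Lambda$ of leading eigenvalues has a bounded inverse. The eigenvector equation reads
$$\hat U_j=U_jC_j+(N^{-1/2}L_jU_j^\top+R)\hat U_j\Lambda^{-1}+\Psi\hat U_j\Lambda^{-1},$$
where $C_j=(G_jG_j^\top U_j^\top+N^{-1/2}L_j^\top)\hat U_j\Lambda^{-1}$ is bounded. Iterating in the last term gives the decomposition, with
$$U_j^\flat=\sum_{m\ge0}\Psi^mU_jC_j\Lambda^{-m},\qquad Z_j=\sum_{m\ge0}\Psi^m(N^{-1/2}L_jU_j^\top+R)\hat U_j\Lambda^{-m-1}.$$
The columns of $\Psi^mU_j$ are nonrandom, with entries at most $c(c/p_j)^mp_j^{-1/2}$. This gives tameness. The bound on $Z_j$ is immediate. Hence $\hat U_j-U_jC_j\to_P0$, so $C_j$ is asymptotically orthogonal.

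Under Assumption 3, each entry of $Rv$, for a nonrandom unit vector $v$, has variance at most $c/(Np_j)$. By (A.1),
$$\|R\hat U_j\|\le\|RU_j^\flat\|+\|R\|\|Z_j\|\lesssim N^{-1/2}+p_j/N.$$
The terms of $Z_j$ with $m\ge1$ sum to $O_P(p_j^{-1}\sqrt{p_j/N})$. Take $C_j'=U_j^\top\hat U_j\Lambda^{-1}$. ∎

**Lemma A.2.** *Let $Y=UG+N^{-1/2}W$, where $U^\top U=I_r$, $GG^\top\to_P\Sigma\succ0$ and $\|W\|_F^2=o_P(N)$. Let $\tilde U$ and $\Lambda$ contain the $r$ leading eigenvectors and eigenvalues of $YY^\top$. Put $P=UU^\top$, $H=U^\top\tilde U$ and $\Delta=\tilde U-UH$. Then $H^\top H\to_PI$, $H\Lambda H^{-1}\to_P\Sigma$, and*
$$\Delta\Lambda=N^{-1/2}(I-P)WY^\top\tilde U=(I-P)\big\{N^{-1/2}WG^\top H+N^{-1}WW^\top(UH+\Delta)\big\}.\tag{A.2}$$
*In particular, $\|\Delta\|_F\lesssim N^{-1/2}\|WG^\top\|_F+N^{-1}\|WW^\top U\|_F$.*

*Proof.* We have $YY^\top=U\Sigma U^\top+o_P(1)$, so $\Lambda$ and $\Lambda^{-1}$ are bounded. Multiplying $\tilde U\Lambda=YY^\top\tilde U$ by $I-P$ gives (A.2). Thus $\Delta\to_P0$ and $H^\top H\to_PI$. Multiplying by $U^\top$ gives $H\Lambda=\Sigma H+o_P(1)$. For the last claim, absorb $N^{-1}\|W\|^2\|\Delta\|_F$ into the left side. ∎

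**Lemma A.3.** *Let Assumptions 2(i) and 3 hold, and let $j\in\{0,\dots,K\}\setminus\{k\}$. Let $a,a'$ be Kronecker products of one vector for each mode in $\{0,\dots,K\}\setminus\{j\}$. Suppose that any mode-$0$ vector is a time fiber of $\mathcal G$, that the mode-$k$ vector of $a$ is nonrandom with bounded $\ell_1$ norm, and that all other vectors are flat. Then*
$$\|a^\top E_j^\top E_ja'\|_{L^2}\le C\big(\sqrt{p_j}+p_j/\sqrt{p_k}\big).$$

*Proof.* Given the factors, this is a quadratic form in $e$ with $\|Q\|_F^2=p_j\|a\|^2\|a'\|^2$. Its expected conditional variance is therefore at most $Cp_j$. Its conditional mean is $\sum_l\sum_{\alpha,\beta}a_\alpha a'_\beta\Omega_{(l,\alpha),(l,\beta)}$. By the inequalities of Minkowski and Hölder, the $L^2$ norm of this mean is at most
$$cp_j\sum_\alpha\|a_\alpha\|_{L^4}\max_\beta\|a'_\beta\|_{L^4}\le Cp_j\sqrt{\frac N{p_jp_k}}\sqrt{\frac{p_j}N}=\frac{Cp_j}{\sqrt{p_k}}.\qquad∎$$

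The next proof uses the Hanson–Wright inequality [19]. If $y$ is a bounded linear image of independent, centered, uniformly sub-Gaussian variables, then for nonrandom $Q$ and $u>0$,
$$\mathbb P\big\{|y^\top Qy-\mathbb Ey^\top Qy|>C(\|Q\|_F\sqrt u+\|Q\|u)\big\}\le2\exp(-u).$$

**Lemma A.4.** *Under the conditions of Theorem 3.3:*

*(i) If $M$ depends only on the innovations up to time $s$, and $e'$ consists of noise at dates in $(s+n,T]$, then $\|Me'\|\lesssim\|M\|_F$.*

*(ii) $\|\check P_j-P_j\|\lesssim\sqrt{p_j/(np)}$.*

*(iii) $\|\hat\Omega-\Omega_{\mathsf I}\|=o_P(1)$.*

*Proof.* (i) Split $e'$ into the parts generated by innovations after $s$ and up to $s$. The first is independent of $M$ and has bounded covariance. The second has expected squared norm at most $CN\exp(-2n/c)$. This tends to zero because $N\le p^2$ and $n/\log p\to\infty$.

(ii) Lemma A.1 on $\mathsf I_1$ shows that the initial estimators are consistent. Apply Lemma A.2 on $\mathsf I_2$, with $np$ in place of $N$ and the core normalized by $\sqrt n$. The matrices $\hat B_j$ and $G$ depend only on the innovations up to time $n$. For $W=E_j\hat B_j$, part (i) gives
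$$\|W\|_F\lesssim\sqrt{np_j},\qquad\|W^\top U_j\|_F\lesssim\sqrt n,\qquad\|WG^\top\|_F\lesssim\sqrt{p_j}.$$
Hence $\Delta_j=(I-P_j)\check U_j$ satisfies $\|\Delta_j\|_F\lesssim\sqrt{p_j/(np)}\,(1+\sqrt{n/p})$, which proves (ii).

(iii) We first bound the residuals uniformly over the series. Use the splitting in (i), the Hanson–Wright inequality conditionally on $\hat B_j$, and a union bound. The largest row norm of $W$ is then $O_P(\sqrt n)$. The same holds for $P_jW$, since $\|U_j^\top W\|\lesssim\sqrt n$. By the first equality in (A.2), the rows of $\Delta_j$ are uniformly $O_P(p^{-1/2})$.

Put $U=\bigotimes_jU_j$ and $\check U=\bigotimes_j\check U_j$. Since $p_j/p\le\kappa$, expanding the product gives $\check U=UH+\Delta$, where $H$ and $H^{-1}$ are bounded. The rows of $\Delta$ are uniformly $O_P(\sqrt{\kappa/p})$, and those of $\check U$ are uniformly $O_P(p^{-1/2})$. Now
$$\check e_t-e_t=-\sqrt p\,(I-\check U\check U^\top)\Delta H^{-1}\operatorname{vec}\mathcal F_t-\check U\check U^\top e_t.$$
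Consequently,
$$\max_a\frac1n\sum_{t\in\mathsf I_2}(\check e_{t,a}-e_{t,a})^2\lesssim\frac1n\sum_{t\in\mathsf I_2}\Big\{\kappa\|\mathcal F_t\|^2+\frac{\|U^\top e_t\|^2+\kappa\|e_t\|^2}p\Big\}\lesssim\kappa.$$

The sample autocovariances of the true noise have means $\Gamma_n(h)=(1-|h|/n)_+\Gamma(h)$. By Hanson–Wright and a union bound, they deviate from these by $O_P(\sqrt{\log p/n})$, uniformly over entries and lags. By Cauchy–Schwarz, the deviation for the residuals is $O_P(\sqrt\kappa+\kappa^{1/3})=o_P(\tau)$.

When this deviation is at most $\tau/2$, each thresholded entry differs from its counterpart in $\Gamma_n(h)$ by at most $2\min\{|\Gamma_{aa'}(h)|,\tau\}$. The resulting symmetric error matrix has absolute row sums at most $2\omega(\tau)\to0$. Finally, geometric decay gives $\sum_h\|\Gamma_n(h)-\Gamma(h)\|=O(1/n)$. ∎

**Lemma A.5.** *Let Assumptions 1 and 4 hold and fix $z$.*

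*(i) Uniformly over $\|\theta\|\le1$, $\langle w_0,J\theta\rangle=\iota^\top\theta_kz+o(1)$. The eigenvalues of $V_{\rm eff}$ are bounded away from zero and infinity.*

*(ii) For every vector $u$ and every orthogonal projector $\Pi'$, $\|u\|\le C(\|\Pi'u\|+\|(I-\Pi')\Omega u\|)$. The same holds with $\Omega_{\mathsf I}$.*

*(iii) Under (3.3), $\max_s\sum_{s<t\le s+4n}\|w_t\|^2\to0$.*

*(iv) Formula (3.4) holds under the conditions stated there.*

*Proof.* (i) The $k$th summand of $J\theta$ contributes $\iota^\top\theta_kG_kG_k^\top\Sigma_k^{-1}z$. The other summands have their mode-$k$ fibers in the span of $U_k$, and $\|U_k^\top\iota\|\to0$. Taking $\theta_k=xz^\top$ and the other components zero shows $\|w\|\ge\|\Pi w_0\|\ge\|z\|/C$. Also $w^\top\Omega w\le w_0^\top\Omega w_0\le C\|z\|^2$.

(ii) Use $\|u\|^2/c\le u^\top\Omega u=(\Pi'u)^\top\Omega u+u^\top(I-\Pi')\Omega u$.

(iii) By Cauchy–Schwarz and Assumption 4(i), for any set $\mathsf D$ of at most $6n$ dates,
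$$\sum_{t\in\mathsf D}\|\mathcal G_t\|^2\le\sqrt{6cn/T}\to0.\tag{A.3}$$
Fix a window of length $4n$. Choose $\vartheta_t\in[0,\pi/2]$ equal to $0$ on the window and to $\pi/2$ at distance at least $n$ from it, with increments at most $\pi/(2n)$. Let $\chi$ and $\bar\chi$ multiply date $t$ by $\sin\vartheta_t$ and $\cos\vartheta_t$. The matrix $\Omega-\chi\Omega\chi-\bar\chi\Omega\bar\chi$ has blocks $\Gamma(t-t')\{1-\cos(\vartheta_t-\vartheta_{t'})\}$, so its norm is $O(n^{-2})$.

By (A.3), $\chi w_0=w_0+o(1)$, and $\chi J\theta=J(\chi\theta_0,\theta_1,\dots,\theta_K)+o(1)$ uniformly over $\|\theta\|\le1$. Since $w-w_0\perp\mathbb T$, it follows that $\Pi(\chi w-w_0)\to0$. Thus $\chi w$ is within $o(1)$ of the constraint set in (3.2), and
$$(\chi w)^\top\Omega(\chi w)\ge w^\top\Omega w-o(1).$$
Therefore $(\bar\chi w)^\top\Omega(\bar\chi w)=o(1)$, uniformly over windows. As $\bar\chi$ is the identity on the window, (iii) follows.

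(iv) The vector $u=\Omega^{-1}w_0/(w_0^\top\Omega^{-1}w_0)$ is supported on slice $i$, and $\langle u-w_0,w_0\rangle\to0$. For any bounded $y$ supported on that slice, the calculation in (i) gives $\langle y,J\theta\rangle=(\iota^\top\theta_k)\langle y,w_0\rangle+o(1)$ uniformly over $\|\theta\|\le1$. Hence $\Pi(u-w)=\Pi(u-w_0)\to0$. Moreover, $\Omega u$ is a bounded multiple of $w_0$, which is within $o(1)$ of $\mathbb T$, as one sees by replacing $\iota$ with $x$. Since $\Omega w\in\mathbb T$, part (ii) gives $\|u-w\|\to0$, and (3.4) follows. ∎
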